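# Persistently Exciting Incentives of Minimal Rank

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Adaptive incentive schemes learn the types of $n$ agents by issuing Gaussian incentives of nonsingular covariance, which amounts to drawing $n$ independent prices per round. We ask how small the rank of this covariance can be. Consider a strongly monotone network game with polynomial own costs and bilinear interactions, estimated with kernels of the same form. We prove that the least persistently exciting rank is exactly $\min\{n,q+1\}$, where $q$ counts the agents with quadratic costs. If no agent is quadratic, one random price with generic fixed weights therefore identifies the entire game. We then bound the strength of the excitation at fixed incentive variance, for uniformly bounded games whose own costs share a degree of at least four and have leading coefficients bounded away from zero. A game-independent covariance of rank $(6+o(1))\log n/\log\log n$ keeps the smallest regressor eigenvalue above an inverse polynomial in $n$. In the diagonally dominant games of this class, no covariance of rank $(2-\varepsilon)\log n/\log\log n$ does so. The constant $2$ is attained when the true game is uncoupled.**

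## I. INTRODUCTION

In incentive design, a principal uses payments to move the Nash equilibrium (NE) of a game to a desired point [1]. When costs are private, the agents' types can be estimated from their responses to earlier incentives, provided these responses are sufficiently exciting [2]. Vasileiou, Zhang and Zhang [3] obtain this excitation in quadratic games from incentives $p\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and alternate such probes with targeted incentives. Their later works treat polynomial costs and noisy observations, again with full-rank probing [4], [5].

Full rank requires a separate random price for every agent, whereas a toll operator or a utility may be able to vary only a few tariffs. In the quadratic games of [3] this requirement is unavoidable, because equilibria depend linearly on incentives. In a nonlinear game, however, a line of incentives produces a curve of equilibria, which need not lie in any hyperplane. We therefore ask *how many independent prices persistent excitation requires.*

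It is classical in econometrics that nonlinearity can help identification [6], [7]. The difficulty is to exclude the further equations that a nonlinear system may imply. The closest observation to ours is due to Sharf and Zelazo [8], who note that the steady states of a nonlinear network can span $\mathbb R^n$ even when inputs are confined to a subspace. Partial excitation has also been studied for nonlinear acyclic networks of known topology [9], and for the transient dynamics of network games under a controllability condition [10]. On the negative side, polynomial approximation shows that smooth features of low-dimensional data are ill-conditioned, both in network reconstruction [11] and in neural networks [12]. To our knowledge, neither the least exciting rank of a nonlinear game nor the rank needed for good conditioning has been determined.

We give results on both. Theorem 1 is an exact formula for the least exciting rank. It covers every strongly monotone network game with polynomial own costs and bilinear interactions, as well as a second class with general kernels. Theorems 2 and 3 bound the smallest regressor eigenvalue from both sides under uniform bounds on the game. For diagonally dominant games they place the threshold for inverse-polynomial excitation at rank $\Theta(\log n/\log\log n)$. The positive results compare different *complex* solutions of the same equilibrium equation, in the spirit of Fefferman's use of analytic continuation to identify neural networks [13].

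## II. PROBLEM FORMULATION AND LOW-RANK EXCITING INCENTIVES

There are $n\ge2$ agents. Agent $i$ chooses $x_i\in\mathbb R$ and has cost

$$c_i(x,p)=\Phi_i^\top(x)\theta_i^*+p_ix_i,$$

where $\Phi_i:\mathbb R^n\to\mathbb R^m$ is a known polynomial kernel and $\theta_i^*$ is an unknown type. Put $v_i=\partial\Phi_i/\partial x_i$ and $V=\operatorname{diag}(v_1,\dots,v_n)$. We take the entries of $v_i$ to be linearly independent and denote their span by $\mathcal K_i$. The marginal nominal costs $F_i=v_i^\top\theta_i^*$ form a polynomial map $F$.

**Assumption 1.** *There is $\mu>0$ such that $(F(x)-F(y))^\top(x-y)\ge\mu\|x-y\|^2$ for all $x,y\in\mathbb R^n$.*

Under Assumption 1, $F$ is a bijection of $\mathbb R^n$ whose inverse is real analytic and $\mu^{-1}$-Lipschitz. The unique NE is $x^*(p)=F^{-1}(-p)$, and it satisfies

$$V^\top(x^*(p))\theta^*+p=0.\tag{1}$$

For $\Sigma\succeq0$ and $p\sim\mathcal N(0,\Sigma)$, define

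$$\delta(\Sigma)=\lambda_{\min}\,E\big[V(x^*(p))V^\top(x^*(p))\big].$$

We call $\Sigma$ *exciting* if $\delta(\Sigma)>0$.

Our main example is a *network game*, given by

$$F_i(x)=f_i(x_i)+\sum_{j\ne i}m_{ij}x_j,\qquad v_i=\big(1,x_i,\dots,x_i^r,(x_j)_{j\ne i}\big)^\top,\tag{2}$$

where $f_i$ is a polynomial of degree at most $r$. The principal knows neither the $f_i$ nor the zero-diagonal matrix $M=[m_{ij}]$, including its support. Since $f_i'\ge\mu$, each $f_i$ has odd degree. Agent $i$ is *quadratic* if $\deg f_i=1$.

For arbitrary kernels, define

$$\mathcal A_i=\{a\in\mathbb R^n:a^\top F\in\mathcal K_i\},\qquad \nu=\max_i\dim\mathcal A_i\ge1.$$

**Theorem 1.** *Let Assumption 1 hold. No covariance of rank less than $\nu$ is exciting. Conversely, $BB^\top$ is exciting for almost every $B\in\mathbb R^{n\times\nu}$ in each of the following cases.*

*(a) All $F_i$ have the same degree $r$, their top-degree forms have no common zero in $\mathbb C^n\setminus\{0\}$, and all elements of each $\mathcal K_i$ have degree at most $r$.*

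*(b) The game is a network game. In this case $\nu=\min\{n,q+1\}$, where $q$ is the number of quadratic agents.*

**Remark.** *If $q=0$, the principal draws one Gaussian number $\zeta$ per round and charges $p_i=b_i\zeta$. Scaling agent $i$'s nominal cost by a positive factor has the same effect as dividing $b_i$ by that factor. Hence the common price $p=\zeta\mathbf 1$ is exciting for almost every choice of these factors.*

**Remark.** *The saving depends on the kernels. If every $\mathcal K_i$ contains all polynomials up to the degree of $F$, as in [5], then $\nu=n$ and full rank is necessary. Suppose instead that $n\ge3$ and $\mathcal K_i$ is spanned by the pairwise monomials $x_i^\alpha x_j^\beta$ of degree at most $r$. Then $\nu=1$ whenever, for each pair $j\neq k$, the parts of $F_j$ and $F_k$ divisible by $x_jx_k$ are linearly independent.*

To study how $\delta(\Sigma)$ depends on $n$, we need uniform bounds on the game.

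**Assumption 2.** *The game is a network game. Every $f_i$ has degree exactly $r\ge3$, leading coefficient at least $\mu$, and all coefficients at most $L$ in modulus. The absolute row and column sums of $M$ are at most $L$.*

From now on, $c$ and $C$ denote positive constants that depend only on $(r,\mu,L)$ and may change between occurrences. The game is *diagonally dominant* if $f_i'\ge\mu+\sum_j|m_{ij}|$ on $\mathbb R$ for every $i$. It is *uncoupled* if $M=0$, in which case it is diagonally dominant. The principal estimates all entries of $M$ in either case.

For $\sigma\ge1$, let $\mathcal S(s,\sigma)$ be the set of covariances of rank at most $s$ with diagonal entries at most $\sigma^2$. Since $v_i$ contains the constant $1$, we have $\delta(\Sigma)\le1$ even at full rank.

**Theorem 2.** *Let Assumptions 1–2 hold and let the game be diagonally dominant. For all $s\ge1$ and $\Sigma\in\mathcal S(s,\sigma)$,*

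$$\delta(\Sigma)\le C\sigma^2\exp\Big(s-c\big(s\,n^{1/s}/\sigma\big)^{2/3}\Big).\tag{3}$$

**Theorem 3.** *(a) For $s\ge3$ there is $\Sigma\in\mathcal S(s,\sigma)$, depending only on $(n,s,\sigma)$, such that every game satisfying Assumptions 1–2 has*

$$\delta(\Sigma)\ge\exp\Big(-C\big[\log n+s\log(s\sigma)+n^{6/(s-2)}/\sigma^2\big]\Big).\tag{4}$$

*(b) For $s\ge2$ there is $\Sigma\in\mathcal S(s,\sigma)$, depending only on $(n,s,\sigma)$, such that every uncoupled game satisfying Assumptions 1–2 has*

$$\delta(\Sigma)\ge\exp\Big(-C\big[\log(ns\sigma)+n^{2/(s-1)}/\sigma^2\big]\Big).\tag{5}$$

Thus a single price of fixed variance identifies a diagonally dominant game, but only with $\delta\le e^{-\Omega(n^{2/3})}$. A number of prices growing more slowly than $\log n$ already reduces the loss to a polynomial factor.

**Corollary 1.** *Let $n\ge16$ and $1\le\sigma\le n^3$, and put*

$$s_*=\frac{\log n}{\log(\sigma^2\log n)}.$$

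*The following statements concern games satisfying Assumptions 1–2.*

*(a) One covariance in $\mathcal S(\lceil6s_*\rceil+2,\sigma)$ gives $\delta\ge n^{-C}$ in all games.*

*(b) One covariance in $\mathcal S(\lceil2s_*\rceil+1,\sigma)$ gives $\delta\ge n^{-C}$ in all uncoupled games.*

*(c) Fix $\varepsilon\in(0,1)$ and $A>0$. If $n$ is sufficiently large and $1\le s\le(2-\varepsilon)s_*$, then every covariance in $\mathcal S(s,\sigma)$ gives $\delta\le n^{-A}$ in every diagonally dominant game.*

For fixed $\sigma$, the threshold in uncoupled games is therefore $(2+o(1))\log n/\log\log n$. For coupled games we do not close the gap between the constants $2$ and $6$. Variance can also be traded for rank: at $\sigma=n^3$, part (a) uses rank three.

## III. INCENTIVE DESIGN WITH LOW-RANK EXPLORATION

The covariances above can replace the full-rank probes of [3]. Suppose the principal observes $x_{k+1}=x^*(p_k)$ exactly and uses the recursive least squares estimate

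$$\theta_k=\arg\min_\theta\Big\{\epsilon\|\theta-\theta_0\|^2+\sum_{t<k}\|V^\top(x_{t+1})\theta+p_t\|^2\Big\},\qquad\epsilon>0.$$

Exploration rounds use successive terms of an i.i.d. $\mathcal N(0,\Sigma)$ sequence. All other rounds use $p_k=-V^\top(x^d)\theta_k$, where $x^d$ is the target. These targeted incentives remain agent-specific, as they must for a general target. Let $N_k$ count the exploration rounds before time $k$, and let $\mathcal R_k=k^{-1}\sum_{t<k}\|x_{t+1}-x^d\|^2$.

**Theorem 4.** *Let Assumption 1 hold and let $\Sigma$ be exciting. Almost surely, equations (1) from the first $m$ exploration rounds determine $\theta^*$ uniquely. If $N_k\to\infty$ and $N_k/k\to0$, then almost surely*

$$\limsup_{k\to\infty}N_k\|\theta_k-\theta^*\|\le\frac{\epsilon\|\theta_0-\theta^*\|}{\delta(\Sigma)},\qquad\lim_{k\to\infty}\mathcal R_k=0.$$

Each round gives one linear equation per agent, so fewer than $m$ rounds cannot make these equations uniquely solvable at any rank. In a network game with no quadratic agent, $m=n+r$ draws of a single generically weighted price suffice.

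## IV. EXAMPLE

Take $n=2$, $r=3$, $\kappa\ge0$ and

$$F_1=\kappa x_1^3+2x_1+x_2,\qquad F_2=\kappa x_2^3+x_1+3x_2.$$

Under a common price, the equilibria fill the curve $\kappa x_1^3+x_1=\kappa x_2^3+2x_2$.

For $\kappa=0$ this is the line $x_1=2x_2$. On it, $F_1$ agrees with $\frac52x_1$, so the principal cannot tell whether agent 1 reacts to agent 2.

For $\kappa>0$, a nonzero element of $\mathcal K_1$ or $\mathcal K_2$ vanishing on the curve would express one coordinate as a polynomial in the other. The curve contains the origin and $x_2/x_1\to1$ at infinity, so this polynomial would be the identity. That contradicts the equation of the curve, and hence the common price is exciting.

If $3x_2$ is replaced by $2x_2$, the agents are interchangeable and the curve is $x_1=x_2$ for every $\kappa$. The words "almost every" in Theorem 1 are therefore needed.

## V. PROOFS

Write $\Sigma=BB^\top$ with $B\in\mathbb R^{n\times s}$, and $p=-Bz$ with $z\sim\mathcal N(0,\mathbb I_s)$. Put $\chi(z)=F^{-1}(Bz)$ and $\mathcal X_B=\chi(\mathbb R^s)$. Since $V$ is block diagonal,

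$$\delta(\Sigma)=\min_i\min_{\|a\|=1}E\big[(a^\top v_i(\chi(z)))^2\big].\tag{6}$$

So $\Sigma$ is exciting exactly when no nonzero element of any $\mathcal K_i$ vanishes on $\mathcal X_B$.

### A. Proof of Theorem 1

The first step shows that, for generic $B$, a relation among the real equilibria also holds at complex ones.

**Lemma 1.** *Let Assumption 1 hold and fix $d,s\geq1$. For almost every $B=[b,B']\in\mathbb R^{n\times s}$, with first column $b$, every real polynomial of degree at most $d$ vanishing on $\mathcal X_B$ also vanishes on $\{x\in\mathbb C^n:F(x)=b\}$.*

*Proof.* By analyticity, $g$ vanishes on $\mathcal X_B$ if and only if all Taylor coefficients of $g(F^{-1}(Bz))$ at $z=0$ vanish. These are linear equations in the finitely many coefficients of $g$, and their entries are polynomials in $B$.

Choose a basis of the solution space over the field $\mathbb R(B)$ and clear denominators. This gives polynomials $g_1(B;x),\dots,g_l(B;x)$ that vanish on $\mathcal X_B$ for every real $B$. Outside the zero set of finitely many nonzero minors, the system has its generic rank and the $g_\alpha(B;\cdot)$ remain independent. They then span its solution space.

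For every real $x$ and $B'$, the point $x$ belongs to $\mathcal X_{[F(x),B']}$. Hence

$$g_\alpha\big([F(x),B'];x\big)=0.$$

This polynomial identity also holds for complex $x$. If $F(x)=b$, it reads $g_\alpha(B;x)=0$. ∎

We use the following theorem of Macaulay [14], [15].

*Let $G_1,\dots,G_l\in\mathbb C[x_1,\dots,x_l]$ be nonconstant. Suppose their top-degree forms have no common nonzero root, and their Jacobian is nonsingular at every common zero of the $G_j$. Then every polynomial $g$ vanishing at these zeros can be written as $g=\sum_jh_jG_j$ with $\deg(h_jG_j)\le\deg g$.*

*Necessity.* If $\operatorname{rank}B<\dim\mathcal A_i$, some nonzero $a\in\mathcal A_i$ satisfies $a^\top B=0$. Then $a^\top F\in\mathcal K_i$ vanishes on $\mathcal X_B$, and it is nonzero because $F$ is onto.

*Sufficiency.* Let $s=\nu$. Almost every $B$ satisfies the conclusion of Lemma 1 for the largest kernel degree, and has $B^\top$ injective on every $\mathcal A_i$. The critical values of $F:\mathbb C^n\to\mathbb C^n$ lie in a proper algebraic subset, so we may also assume that $b$ is a regular value.

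Let $g\in\mathcal K_i$ vanish on $\mathcal X_B$. It suffices to show that

$$g=a^\top(F-b)\quad\text{for some }a\in\mathbb R^n.\tag{7}$$

Indeed, (7) gives $a^\top(Bz-b)=0$ for all $z$, so $a^\top B=0$ and $g=a^\top F$. Thus $a\in\mathcal A_i$, and injectivity yields $a=0$.

In case (a), apply Lemma 1 and Macaulay's theorem with $G_j=F_j-b_j$. Since $\deg g\le r$, the $h_j$ are constants. Taking real parts gives (7).

In case (b), let $Q$ be the set of quadratic agents and $\bar Q$ its complement. By (2), $\mathcal A_i$ consists of the vectors supported on $Q\cup\{i\}$, which proves the formula for $\nu$. If $q=n$, almost every $B$ is invertible and $\mathcal X_B=\mathbb R^n$. So let $q<n$. For almost every $B$ and each $i$, the rows indexed by $Q\cup\{i\}$ are independent. The constant matrix $J=\partial F_Q/\partial x_Q$ is invertible by Assumption 1.

Write $g=g_0(x_i)+\sum_{j\ne i}\gamma_jx_j$. We first show that $\deg g_0<\deg f_i$. Take $\beta$ in the range of $B$, put $x=F^{-1}(t\beta)$, and let $t\to+\infty$. Then $x=O(t)$, so $f_j(x_j)=O(t)$ for all $j$. Consequently,

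$$x_{\bar Q}=O(t^{1/3}),\qquad x_Q=tJ^{-1}\beta_Q+O(t^{1/3}).$$

If $i\in Q$, choose $\beta_Q=Je_i$. Otherwise choose $\beta_Q=0$ and $\beta_i=1$. In both cases $x_j=O(t^{1/3})$ for $j\ne i$, while $f_i(x_i)$ has exact order $t$. Since $g(x)=0$, we get $g_0(x_i)=O(t^{1/3})$, which proves the degree bound.

In particular, $g$ is affine in $x_Q$. Using $J^{-1}$, write

$$g=a_Q^\top(F_Q-b_Q)+\tilde g(x_{\bar Q}),$$

where $\tilde g$ has degree less than $\deg f_j$ in each $x_j$.

Eliminating $x_Q$ from $F(x)=b$ leaves equations $G_j=0$, $j\in\bar Q$, where $G_j-f_j(x_j)$ is affine. Their top-degree forms are nonzero multiples of $x_j^{\deg f_j}$. Their Jacobian is a Schur complement of the Jacobian of $F$, so it is nonsingular at their common zeros. By Lemma 1, $\tilde g$ vanishes at these zeros.

If $\tilde g\ne0$, Macaulay's theorem puts its top-degree form in the ideal generated by the monomials $x_j^{\deg f_j}$. This contradicts the degree bounds on $\tilde g$. Hence $\tilde g=0$, and (7) follows. ∎

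### B. Proof of Theorem 2

Assumptions 1–2 give, for real $y$, real $u$ and complex $h$ with $|h|\le1$,

$$f_i'(y)\ge c(1+|y|)^{r-1},\qquad |f_i'(y+h)-f_i'(y)|\le\frac{C|h|\,f_i'(y)}{1+|y|},\tag{8}$$

$$\|F^{-1}(u)\|_\infty\le C(1+\|u\|_\infty)^{1/r}.\tag{9}$$

The first bound uses $f_i'\ge\mu$ for bounded $y$ and the leading term for large $y$. The second follows from it by bounding $f_i''$. For (9), a coordinate of $x=F^{-1}(u)$ of largest modulus satisfies $\mu|x_i|^r\le|u_i|+C(1+|x_i|)^{r-1}$.

*Step 1: a complex neighborhood of size independent of $n$.* Fix $\xi\in\mathbb R^n$ and $w\in\mathbb C^n$, and consider the map

$$h_i\mapsto h_i-\frac{F_i(\xi+h)-F_i(\xi)-w_i}{f_i'(\xi_i)},\qquad i=1,\dots,n.$$

Put $2\gamma=\mu/(\mu+L)$. By (8) and diagonal dominance, the absolute row sums of its Jacobian are at most $1-2\gamma+C\|h\|_\infty$ when $\|h\|_\infty\le1$. For a small constant $\eta_0\le1$, it is therefore a $(1-\gamma)$-contraction on $\|h\|_\infty\le\eta_0$. It preserves this set if $\|w\|_\infty<\eta:=\gamma\mu\eta_0$.

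The fixed point is a uniform limit of iterates starting at zero, so it is holomorphic in $w$ and real for real $w$. Thus $F^{-1}(F(\xi)+w)-\xi$ extends holomorphically to $\|w\|_\infty<\eta$, with coordinates bounded by $1$.

*Step 2: approximation.* The rows of $B$ have norm at most $\sigma$. For real $z,z_0$ with $\|z-z_0\|\le\eta/(2\sigma)$, the function

$$\lambda\mapsto\chi_j(z_0+\lambda(z-z_0))-\chi_j(z_0)$$

is therefore holomorphic and bounded by $1$ on $|\lambda|<2$. By Cauchy's estimates, the degree-$k$ Taylor polynomial of $\chi_j$ at $z_0$ has error at most $2^{-k}$ at $z$.

Put $K=k+s$ and $R=\sqrt{8K}$. Partition the ball $\|z\|\le R$ into at most $(1+4R\sigma/\eta)^s$ cells, each contained in a ball of radius $\eta/(2\sigma)$. Define $\hat\chi_j$ by the corresponding Taylor polynomial on each cell, and by zero for $\|z\|>R$. All the $\hat\chi_j$ lie in one linear space of dimension at most

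$$(1+4R\sigma/\eta)^s\binom Ks\le\big(C_1\sigma K^{3/2}/s\big)^s.\tag{10}$$

By (9), $\chi_j^2\le C\sigma^2e^{\|z\|^2/8}$. Since $Ee^{\|z\|^2/4}=2^{s/2}$,

$$E(\chi_j-\hat\chi_j)^2\le4^{-k}+C\sigma^22^{s/2}e^{-R^2/8}\le C\sigma^2e^{-k}.$$

*Step 3: counting dimensions.* Choose $K=\lfloor(sn^{1/s}/(2C_1\sigma))^{2/3}\rfloor$. If $K<s$, then (3) follows from $\delta\le1$. Otherwise take $k=K-s$, so that (10) is at most $n/2$.

The vectors $a$ with $a^\top\hat\chi\equiv0$ then form a subspace of dimension at least $n/2$. Averaging over an orthonormal basis of it gives a unit vector $a$ with

$$E(a^\top\chi)^2\le\tfrac2nE\|\chi-\hat\chi\|^2\le C\sigma^2e^{s-K}.$$

Since $x_1,\dots,x_n$ are entries of $v_1$, (6) yields (3). ∎

### C. Proof of Theorem 3

Every nonzero $g\in\mathcal K_i$ can be scaled and written as

$$g=\alpha F_i+\alpha_0+\sum_{k=1}^ng_k(x_k),\qquad\max\{|\alpha|,|\alpha_0|,\omega\}=1.\tag{11}$$

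Here $g_k(0)=0$, $\deg g_k<r$, and $\omega$ is the largest modulus of a coefficient of any $g_k$. Fix an index $j$ for which $g_j$ attains $\omega$. The coefficient vector of $g$ in the basis $v_i$ has squared norm at most $Cn$. By (6), it is enough to prove the bounds (4) and (5) for $Eg(\chi)^2$.

For part (a), we find two complex solutions of the equilibrium equation that have the same incentive and differ almost only in coordinate $j$. The function $g$ cannot be small at both. The next lemma supplies the $j$th coordinates of these solutions and transfers the resulting bound to real points.

**Lemma 2.** *There are $Y\ge1$ and $\gamma_0>0$, depending only on $(r,\mu,L)$, with the following properties on $\Omega=\{y\in\mathbb C:|y|<4Y\}$.*

*(a) Let $\tau$ be holomorphic on $\Omega$ with $|\tau-f_j+f_j(0)|\le1$. Then there are $y,y'$ of modulus at most $2Y$ such that $\tau(y)=\tau(y')$ and $|g_j(y)-g_j(y')|\ge\gamma_0\omega$.*

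*(b) Let $\psi$ be holomorphic on $\Omega$ with $|\psi|\le S$, where $S\ge1$, and let $\max_{|y|\le2Y}|\psi|\ge\varepsilon>0$. Then $|\psi|\ge\varepsilon'$ on a subinterval of $[-1,1]$ of length $\varepsilon'=\frac12(\varepsilon/S)^C$.*

*Proof.* (a) Let $a$ be the leading coefficient of $f_j$. Consider the discs of radius $Y/r$ about the $r$ roots of $y^r=Y^r$. Their mutual distances are at least $2Y/r$. On their boundaries,

$$|ay^r-aY^r|\ge cY^r,\qquad|\tau(y)-ay^r|\le CY^{r-1},$$

with constants independent of $Y\geq1$. Fix $Y$ large. By Rouché's theorem, each disc contains a solution $y_l$ of $\tau=aY^r$. Lagrange interpolation at these $r$ bounded, separated nodes bounds every coefficient of $g_j-g_j(y_1)$ by $C\max_l|g_j(y_l)-g_j(y_1)|$. This proves (a).

(b) Put $A=\max_{[-1,1]}|\psi|$. The two-constants theorem [16] gives $|\psi(y)|\le S(A/S)^{\varpi(y)}$, where $\varpi$ is the harmonic measure of the slit in $\Omega\setminus[-1,1]$, extended by $1$ on the slit. On $|y|\le2Y$ we have $\varpi\ge c$, so $A/S\ge(\varepsilon/S)^C$. Cauchy's estimate gives $|\psi'|\le S$ on $[-1,1]$. Hence $|\psi|\ge A/2$ on a subinterval of length $A/(2S)$. ∎

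**Lemma 3.** *There is $C_0$, depending only on $(r,\mu,L)$, with the following property. Let $g$ and $j$ be as in (11), with $\omega>0$. Let $H\ge1$, and let $u\in\mathbb R^n$ satisfy $u_j=0$ and $C_0H^{1/r}\le u_k\le H$ for all $k\ne j$. Then*

$$\int_{-H}^Hg\big(F^{-1}(u+t\mathbf 1)\big)^2\,dt\ge\Big(\frac{\omega}{nH}\Big)^C.$$

*Proof. Step 1: a base point.* For $|t|\le H$, (9) shows that $x=F^{-1}(u+t\mathbf 1)$ satisfies $\|x\|_\infty\le CH^{1/r}$. Hence

$$|f_k(x_k)-f_k(0)-u_k-t|\le C_2H^{1/r}\quad\text{for all }k.$$

Take $C_0\ge4C_2$, and note that $H\ge C_0H^{1/r}\ge C_0$. The coordinate $x_j$ has opposite signs at $t=\pm2C_2H^{1/r}$. So there is $t_0$ with $|t_0|\le2C_2H^{1/r}\le H/2$ such that $\xi=F^{-1}(u+t_0\mathbf 1)$ has $\xi_j=0$.

For $k\ne j$ we have $f_k(\xi_k)-f_k(0)\ge C_0-3C_2$. Thus $\xi_k\ge T$, where $T$ can be made any large constant by increasing $C_0$. By (8), $d_k:=f_k'(\xi_k)\ge cT$. The constants in Steps 2 and 3 do not depend on $T$.

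*Step 2: parametrization by $x_j$.* For $y\in\Omega$ and $h\in\mathbb C^n$ with $h_j=y$, put

$$\tau=F_j(\xi+h)-F_j(\xi)=f_j(y)-f_j(0)+(Mh)_j.$$

On the polydisc $|h_k|\le1$, $k\ne j$, consider the map

$$h_k\mapsto h_k-\frac{F_k(\xi+h)-F_k(\xi)-\tau}{d_k},\qquad k\ne j.$$

By (8) and the row-sum bound, both its Lipschitz constant and its value at zero are at most $C/T$ in the maximum norm. For large $T$ it has a unique fixed point, with $|h_k|\le C/T$ for $k\neq j$. As in Section V-B, this point is holomorphic in $y$ and real for real $y$. The resulting functions $h(y)$ and $\tau(y)$ satisfy

$$F(\xi+h(y))=u+(t_0+\tau(y))\mathbf 1.\tag{12}$$

For large $C_0$ we also have $|\tau-f_j+f_j(0)|\le1$ and $|\tau|\le H/2$ on $\Omega$.

*Step 3: two solutions with the same incentive.* Put $\psi(y)=g(\xi+h(y))$. Take $y,y'$ from Lemma 2(a), and let $\Delta=h(y)-h(y')$. By (12), $F$ has the same value at the two points. With (8), this gives $\frac12d_k|\Delta_k|\le|(M\Delta)_k|$ for $k\ne j$ and large $T$.

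Summing and using the column-sum bound gives $\frac12\sum_{k\ne j}d_k|\Delta_k|\le L\|\Delta\|_1$. Once $d_k\ge4L$, it follows that

$$\sum_{k\ne j}d_k|\Delta_k|\le4L|\Delta_j|\le16LY.$$

Within distance $1$ of $\xi_k$ we have $|g_k'|\le C\omega(1+\xi_k)^{r-2}\le C\omega d_k/T$. The term $\alpha F_i+\alpha_0$ is equal at the two points. Therefore

$$|\psi(y)-\psi(y')|\ge(\gamma_0-C/T)\,\omega\ge\gamma_0\omega/2$$

for large $T$. This fixes $T$ and $C_0$.

*Step 4: return to real incentives.* By (11), (12) and the bound on $\xi$, we have $|\psi|\le CnH$ on $\Omega$. Lemma 2(b), with $\varepsilon=\gamma_0\omega/4$, gives a real interval $I$ of length $\varepsilon'\ge(\omega/(nH))^C$ on which $|\psi|\ge\varepsilon'$.

For $y_1,y_2\in I$, Assumption 1 and (12) imply $\mu|y_1-y_2|\le\sqrt n\,|\tau(y_1)-\tau(y_2)|$. So $t_0+\tau(I)$ is a subinterval of $[-H,H]$ of length at least $\mu\varepsilon'/\sqrt n$. The integrand is at least $\varepsilon'^2$ there, which proves the lemma. ∎

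We now construct the covariances. Both will have $\frac13\le\Sigma_{ii}\le\sigma^2$.

First consider small $\omega$. By (9), the $L^2$ norm of $\sum_kg_k(\chi_k)$ is at most $C_3\omega ns\sigma$, with $C_3\ge1$. If $\omega\le1/(4C_3ns\sigma)$, then $\max\{|\alpha|,|\alpha_0|\}=1$ and

$$E(\alpha F_i(\chi)+\alpha_0)^2=\alpha^2\Sigma_{ii}+\alpha_0^2\ge\tfrac13.$$

The triangle inequality then gives $Eg(\chi)^2\ge1/16$. We may therefore assume

$$\omega\ge c/(ns\sigma).\tag{13}$$

For $D\ge1$, put $\vartheta=n^{-1/D}$. The balls of radius $\vartheta$ about a maximal $\vartheta$-separated subset of the unit ball of $\mathbb R^D$ cover that ball. By comparing volumes, the subset has at least $n$ points. Choose $n$ of them, $a_1,\dots,a_n$.

*Part (a).* Take $D=s-2$ and use the standard lifting to a paraboloid, $\hat a_k=(a_k,\|a_k\|^2)$. Let row $k$ of $B$ be $\sigma(1,\hat a_k)/\sqrt3$. Write $\sigma z/\sqrt3=(\zeta_0,\zeta)\in\mathbb R\times\mathbb R^{s-1}$. Then $Bz=u+t\mathbf 1$, where

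$$t=\zeta_0+\zeta^\top\hat a_j,\qquad u_k=\zeta^\top(\hat a_k-\hat a_j).$$

Put $P=C_4\vartheta^{-3}$, $H=5P$ and $\bar\zeta=P(-2a_j,1)$. At $\zeta=\bar\zeta$ we have $u_k=P\|a_k-a_j\|^2$. So whenever $\|\zeta-\bar\zeta\|\le1$,

$$C_4/\vartheta-3\le u_k\le4P+3\qquad(k\ne j).$$

Since $H^{1/r}\le(5C_4)^{1/3}/\vartheta$, Lemma 3 applies to all these $u$ once $C_4$ is a large constant.

The change of variables $(\zeta_0,\zeta)\mapsto(t,\zeta)$ has Jacobian $1$. On the region $|t|\le H$, $\|\zeta-\bar\zeta\|\le1$, the Gaussian density is at least $(2\sigma)^{-s}e^{-CP^2/\sigma^2}$. The unit ball of $\mathbb R^{s-1}$ has volume at least $s^{-s}$. Hence

$$Eg(\chi)^2\ge(2s\sigma)^{-s}e^{-CP^2/\sigma^2}\Big(\frac{\omega}{5nP}\Big)^C.$$

Since $P=C_4n^{3/(s-2)}\le C_4n^3$, this bound and (13) give (4).

*Part (b).* Take $D=s-1$ and let row $k$ of $B$ be $\sigma(1,a_k)/\|(1,a_k)\|$. Put $t=(Bz)_j$, and let $\varrho_k$ be the correlation of $(Bz)_k$ with $t$. For $k\ne j$, Lagrange's identity gives $1-\varrho_k^2\ge\|a_k-a_j\|^2/4$. Given $t$, the variable $(Bz)_k$ is therefore normal with mean $\varrho_kt$ and standard deviation in $[\sigma\vartheta/2,\sigma]$. Denote its centered density by $\varphi_k$.

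As $M=0$, we have $\chi_k=f_k^{-1}((Bz)_k)$. Thus $E[g(\chi)\mid t]=g_j(f_j^{-1}(t))+\Psi(t)$, where

$$\Psi(t)=\alpha\varrho_it+\alpha_0+\sum_{k\ne j}\int_{\mathbb R}g_k(f_k^{-1}(w))\,\varphi_k(w-\varrho_kt)\,dw.$$

We have $|g_k(f_k^{-1}(w))|\le C(1+|w|)$ and, for complex $t$,

$$|\varphi_k(w-\varrho_kt)|\le\varphi_k(w-\varrho_k\operatorname{Re}t)\,e^{2(\operatorname{Im}t)^2/(\sigma\vartheta)^2}.$$

So $\Psi$ is entire, and $\psi(y)=g_j(y)+\Psi(f_j(y))$ is bounded on $\Omega$ by $S=Cn\sigma e^{C/(\sigma\vartheta)^2}$.

Apply Lemma 2(a) with $\tau=f_j-f_j(0)$. The $\Psi$ terms cancel at the two points, so $\max_{|y|\le2Y}|\psi|\ge\gamma_0\omega/2$. Lemma 2(b) then gives an interval $I\subset[-1,1]$ of length $\varepsilon'\ge(c\omega/S)^C$ on which $|\psi|\ge\varepsilon'$.

The image $f_j(I)$ has length at least $\mu\varepsilon'$ and lies in $[-C,C]$, where the density of $t$ is at least $c/\sigma$. By Jensen's inequality, $Eg(\chi)^2\ge c\varepsilon'^3/\sigma$. Together with (13), this proves (5). ∎

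### D. Proof of Corollary 1

We have $n^{1/s_*}=\sigma^2\log n$. For the ranks in (a) and (b), the last terms in the brackets of (4) and (5), respectively, are thus at most $\log n$. Moreover,

$$s\log(s\sigma)\le C(s_*+1)\log(\sigma^2\log n)\le C\log n.$$

This proves (a) and (b).

For (c), put $w=(\log n)/s$. The hypothesis gives $\sigma\sqrt{\log n}\le e^{(1-\varepsilon/2)w}$. Hence $w\ge\frac12\log\log n$, and

$$\big(sn^{1/s}/\sigma\big)^{2/3}\ge\big(e^{\varepsilon w/2}/w\big)^{2/3}\log n.$$

The factor multiplying $\log n$ tends to infinity uniformly in $s$ and $\sigma$. Since $s\le2\log n$ and $\sigma^2\le n^6$, the claim follows from (3). ∎

### E. Proof of Theorem 4

For $a\ne0$, the analytic function $a^\top v_i(\chi(z))$ is not identically zero, so its zero set is null. Each new probe therefore leaves the span of the earlier vectors $v_i$ almost surely, as long as that span is proper. After $m$ probes the span is $\mathbb R^m$ for every $i$, which proves the first claim.

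By (1),

$$\theta_k-\theta^*=\epsilon\Big(\epsilon\mathbb I+\sum_{t<k}V(x_{t+1})V^\top(x_{t+1})\Big)^{-1}(\theta_0-\theta^*).$$

The strong law of large numbers, applied to the exploration rounds, shows that the smallest eigenvalue of the sum is at least $(\delta(\Sigma)-o(1))N_k$. This gives the estimation bound.

In a targeted round, Assumption 1 gives

$$\|x_{k+1}-x^d\|\le\mu^{-1}\|V(x^d)\|\,\|\theta_k-\theta^*\|\to0.$$

The exploration rounds contribute $O(N_k)=o(k)$ to $k\mathcal R_k$, again by the strong law. Hence $\mathcal R_k\to0$ almost surely. ∎

## References

[1] Y.-C. Ho, P. B. Luh, and G. J. Olsder, "A control-theoretic view on incentives," *Automatica*, vol. 18, no. 2, pp. 167–179, 1982.

[2] L. J. Ratliff and T. Fiez, "Adaptive incentive design," *IEEE Transactions on Automatic Control*, vol. 66, no. 8, pp. 3871–3878, 2021.

[3] G. Vasileiou, L. Zhang, and S. Zhang, "Adaptive incentive design with minimized regret," manuscript.

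[4] G. Vasileiou, L. Zhang, and S. Zhang, "Adaptive incentive design with regret minimization," arXiv:2604.05977, 2026.

[5] G. Vasileiou, L. Zhang, and S. Zhang, "A no-regret framework for adaptive incentive design," arXiv:2606.02529, 2026.

[6] F. M. Fisher, "Identifiability criteria in nonlinear systems," *Econometrica*, vol. 29, no. 4, pp. 574–590, 1961.

[7] B. W. Brown, "The identification problem in systems nonlinear in the variables," *Econometrica*, vol. 51, no. 1, pp. 175–196, 1983.

[8] M. Sharf and D. Zelazo, "Network identification for diffusively-coupled systems with minimal time complexity," arXiv:1903.04923, 2019.

[9] R. Vizuete and J. M. Hendrickx, "Nonlinear identifiability of directed acyclic graphs with partial excitation and measurement," arXiv:2409.03559, 2024.

[10] X. Xin, L. Zhang, J. Lei, and Y. Hong, "Revealing strategic interactions in network games under decaying active probing," arXiv:2604.27318, 2026.

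[11] B. Prasse and P. Van Mieghem, "Predicting dynamics on networks hardly depends on the topology," arXiv:2005.14575, 2020.

[12] A. Panigrahi, A. Shetty, and N. Goyal, "Effect of activation functions on the training of overparametrized neural nets," arXiv:1908.05660, 2019.

[13] C. Fefferman, "Reconstructing a neural net from its output," *Revista Matemática Iberoamericana*, vol. 10, no. 3, pp. 507–555, 1994.

[14] F. S. Macaulay, *The Algebraic Theory of Modular Systems*. Cambridge University Press, 1916.

[15] H. M. Möller and T. Sauer, "H-bases for polynomial interpolation and system solving," *Advances in Computational Mathematics*, vol. 12, pp. 335–362, 2000.

[16] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995, Sec. 4.3.
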